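\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\THB}{\textup{TH}}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title[A Semidefinite Threshold for the Tur\'an Problem]{A Semidefinite Threshold for the Tur\'an Problem in Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the level of the theta body hierarchy needed to certify the Tur\'an theorem for the cycle $C_{2g}$ in a random graph of average degree $n^\gamma$. The theorem is true for $\gamma>1/(2g-1)$. For $\gamma>1/g$ it is certified at level $g$, but in between the level needed is $n^{(1-\gamma)g/(g-1)+o(1)}$, which is more than $n$. In particular, no sum of squares of degree $2n$ can lower the exponent in Erd\H{o}s's girth conjecture. We also show that among strictly $2$-balanced graphs containing a cycle, the triangle is the only one whose random Tur\'an theorem is certified at a bounded level down to its threshold exponent.
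\end{abstract}

\maketitle

\section{Introduction}
Many questions in extremal graph theory ask for the maximum of a linear function over a set of $0/1$ vectors. An upper bound is then an inequality valid on the convex hull of that set, and it may be true without having a short proof. The {\em theta bodies} of Gouveia, Parrilo and Thomas \cite{gpt}, a form of the sum of squares hierarchy, measure this. The $k$-th theta body is cut out by the inequalities that can be proved by adding squares of polynomials of degree at most $k$. Gouveia and Pfeiffer \cite{gp} applied these relaxations to the $K_i$-free problem. For triangle free subgraphs, they showed that the second theta body captures several families of facets in every graph, while the exact form of Mantel's theorem in $K_n$, for odd $n$, needs level at least $(n-2)/4$. In this paper we ask what level gives the asymptotically correct answer in a random graph, for an arbitrary forbidden subgraph.

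Let $\ex(G,H)$ be the largest number of edges in an $H$-free subgraph of $G$. Write $v(G)$ and $e(G)$ for the numbers of vertices and edges. Let $m_2(H)$ be the maximum of $(e(J)-1)/(v(J)-2)$ over the subgraphs $J\subseteq H$ with at least three vertices. If only $J=H$ attains it, then $H$ is {\em strictly $2$-balanced}; cliques and cycles are examples. Suppose that $H$ is such a graph and contains a cycle. The {\em random Tur\'an theorem} states that if $pn^{1/m_2(H)}\to\infty$, then $G=G(n,p)$ satisfies
\begin{equation}\label{turan}
\ex(G,H)=\Big(1-\frac1{\chi(H)-1}+o(1)\Big)e(G)
\end{equation}
with high probability (whp). After work of Frankl and R\"odl \cite{fr} on triangles and of Haxell, Kohayakawa and {\L}uczak \cite{hkl} on even cycles, this was proved by Conlon and Gowers \cite{cg} and by Schacht \cite{schacht}. The theorem does not say how to verify \eqref{turan} for a given sample $G$. A theta body of bounded level would do so in polynomial time.

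Our main result, Theorem \ref{main}, finds the level needed for every even cycle. Let $H=C_{2g}$ and $p=n^{\gamma-1}$, so that \eqref{turan} reads $\ex(G,C_{2g})=o(e(G))$ and holds for $\gamma>1/(2g-1)$. The first theta body to certify it has level
$$\begin{cases}
n^{(1-\gamma)g/(g-1)+o(1)} & \text{if } \frac1{2g-1}<\gamma<\frac1g,\\[2pt]
g & \text{if } \gamma>\frac1g.
\end{cases}$$
For example, take $C_4$. As the average degree grows from $n^{1/3}$ to $n^{1/2}$, the level falls from $n^{4/3}$ to $n$, and then it drops to $2$. In the first range the hierarchy does essentially no better than exhaustive search on the smallest induced subgraphs to which \eqref{turan} applies. We also show that a range of densities requiring a polynomial level exists for every $H$ as above except the triangle, and so for every clique $K_r$ with $r\ge4$.

We know of no earlier lower bounds for certifying \eqref{turan}. Limitations of sums of squares for graph density inequalities were found by Potechin \cite{potechin} and by Blekherman, Raymond, Singh and Thomas \cite{brst1,brst2}, and for stable sets in sparse random graphs by Jones et al.\ \cite{jprtx}. The closest results concern random constraint satisfaction. A random system of parity constraints of length $2g$, with $N$ variables and $\Delta N$ constraints, is refuted at level about $N/\Delta^{1/(g-1)}$ and no earlier \cite{kmow,rrs}. If we count edges as variables and cycles as constraints, this is the exponent in our first range. However, the cycles of $G$ are far from independent, and the drop at $\gamma=1/g$ has no counterpart in random systems. Our lower bound uses the linear equations method of Grigoriev \cite{grigoriev} and Schoenebeck \cite{schoenebeck}. The new ingredients are an isoperimetric inequality for the short cycles of $G$, valid up to the optimal scale, and a way to resolve the many small linear dependencies among them. Related isoperimetric and girth bounds for complexes with independent random faces are due to Babson, Hoffman and Kahle \cite{bhk} and to Dotterrer, Guth and Kahle \cite{dgk}.

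Section 2 recalls theta bodies and shows how a linear system produces a point in them. Section 3 proves the main theorem. In Section 4 we apply it to integrality gaps and to the girth conjecture, and then treat the other forbidden graphs.

\section{Theta bodies}
For background, see \cite{gpt} and \cite[Section 2]{gp}. Let $G$ be a graph with edge set $E$, and $\cH$ a family of graphs. Call $A\subseteq E$ {\em forbidden} if it is the edge set of a copy of a member of $\cH$, and write $x^A=\prod_{e\in A}x_e$. The characteristic vectors of the $\cH$-free subgraphs of $G$ have vanishing ideal
$$I=\langle x_e^2-x_e: e\in E;\ x^A: A \text{ forbidden}\rangle .$$
A polynomial is {\em $k$-sos} if it is congruent mod $I$ to a sum of squares of polynomials of degree at most $k$. The theta body $\THB_k(I)\subseteq\RR^E$ is the set where all $k$-sos polynomials of degree at most one are nonnegative. Put
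$$\vartheta_k(G,\cH)=\max\Big\{\sum_{e\in E}x_e: x\in \THB_k(I)\Big\}.$$
These numbers decrease with $k$ to $\ex(G,\cH)$. We use the moment description of theta bodies in the following form; see \cite[Proposition 2.3]{gp}.

\begin{proposition}\label{moment}
$\THB_k(I)$ consists of the points $(L(x_e))_{e\in E}$, where $L$ is a linear functional on the polynomials of degree at most $2k$ that vanishes on those in $I$, has $L(1)=1$, and has $L(f^2)\ge0$ whenever $\deg f\le k$.
\end{proposition}

We call such an $L$ a {\em functional of level $k$}. If $|A|,|B|\le k$, then $L(x^A)\le1$ because $1-x^A$ is idempotent mod $I$. Applying $L$ to $(x^A-x^B)^2$ then gives $L(x^Ax^B)\le1$. If $G'\subseteq G$, then setting the extra variables to zero shows that $\vartheta_k(G',\cH)\le\vartheta_k(G,\cH)$.

All our lower bounds come from the next lemma. It is a version of the argument in \cite{grigoriev,schoenebeck,tulsiani}, and we include the proof. Let $\FF$ be a finite field. A {\em linear system} is a collection of subspaces $W_i\subseteq\FF^E$ with linear maps $b_i:W_i\to\FF$. It stands for the equations $\langle w,\xi\rangle=b_i(w)$, for $w\in W_i$, in an unknown $\xi\in\FF^E$. The system is {\em $(M,\eta)$-expanding} if, for $1\le m\le M$, every sum of $m$ nonzero vectors taken from $m$ different $W_i$ has at least $\max(\eta m,2)$ nonzero coordinates.

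In such a system, call $w$ {\em derivable} if $w=\sum w_i$ with $w_i\in W_i$ and at most $M/3$ nonzero terms. By expansion this representation is unique, so we may define $b(w)=\sum b_i(w_i)$. A {\em local solution} on $A\subseteq E$ is a vector $\xi\in\FF^A$ with $\langle w,\xi\rangle=b(w)$ for every derivable $w$ supported on $A$.

\begin{lemma}\label{linear}
Take an $(M,\eta)$-expanding system and a set $S\subseteq\FF$. Suppose that no forbidden set $A$ has a local solution in $S^A$. Then for $1\le k\le\eta M/12$, the point with all coordinates $|S|/|\FF|$ lies in $\THB_k(I)$.
\end{lemma}
\begin{proof}
A derivable vector with at most $2k$ nonzero coordinates has at most $2k/\eta\le M/6$ terms. So any linear combination of two such vectors is derivable, and $b$ respects the combination.

Fix a nontrivial additive character $\psi$ of $\FF$, and let $\psi_w(\xi)=\psi(\langle w,\xi\rangle)$. For $w$ with at most $2k$ nonzero coordinates, set $\Lambda(\psi_w)=\psi(b(w))$ if $w$ is derivable and $\Lambda(\psi_w)=0$ otherwise, and extend linearly. If $|A|\le 2k$, the derivable vectors supported on $A$ form a subspace on which $b$ is linear. Hence on functions of $\xi|_A$, the functional $\Lambda$ is the average over the local solutions on $A$.

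Among vectors with at most $k$ nonzero coordinates, ``$w-w'$ is derivable'' is an equivalence relation. Pick a representative $w_T$ in each class $T$. For a combination $f=\sum a_w\psi_w$ over such vectors,
$$\Lambda(|f|^2)=\sum_T\Big|\sum_{w\in T}a_w\psi(b(w-w_T))\Big|^2\ge0 .$$
Define $L$ by substituting for $x_e$ the indicator of $\xi_e\in S$ and applying $\Lambda$. By hypothesis, $L$ kills every monomial whose support contains a forbidden set, so it is a functional of level $k$. No derivable vector has exactly one nonzero coordinate, so $L(x_e)=|S|/|\FF|$.
\end{proof}

We also need a standard consequence of the matrix Bernstein inequality \cite{tropp}. Write $A_G$ for the adjacency matrix and $J$ for the all ones matrix. If $np$ is at least a fixed positive power of $n$, then $G=G(n,p)$ satisfies
\begin{equation}\label{spectral}
\|A_G-pJ\|\le\sqrt{np}\,\log n \quad\text{with probability } 1-n^{-\omega(1)}.
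\end{equation}

\section{Even cycles}
Throughout this section we fix $g\ge2$ and $0<\gamma<1$, and put
$$\ell=2g,\qquad p=n^{\gamma-1},\qquad G=G(n,p),\qquad \kappa=\frac{(1-\gamma)g}{g-1}.$$
A cycle is {\em short} if its length is at most $\ell$, and $\cC=\{C_3,\ldots,C_\ell\}$.

\begin{theorem}\label{main}
For every $\varepsilon>0$, the following hold whp.
\begin{enumerate}
\item[(a)] If $\gamma>1/g$, then $\vartheta_g(G,C_{2g})=o(e(G))$.
\item[(b)] If $\gamma>1/(2g-1)$ and $k\ge n^{\kappa+\varepsilon}$, then $\vartheta_k(G,C_{2g})=o(e(G))$.
\item[(c)] If $\gamma<1/g$ and $k\le n^{\kappa-\varepsilon}$, then
$$\vartheta_k(G,C_{2g})\ge\vartheta_k(G,\cC)\ge c\,e(G),$$
where $c>0$ depends only on $g$ and $\gamma$.
\end{enumerate}
\end{theorem}

The level in (a) is best possible, since the earlier theta bodies are the whole cube \cite[Lemma 2.2]{gp}. We begin with the two certificates, which are the easy part.

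\begin{proof}[Proof of Theorem \ref{main}(a)]
Let $L$ be a functional of level $g$. Let $X$ be the adjacency matrix of $G$ with each edge $e$ weighted by the variable $x_e$, and let $u$ be the constant unit vector. Put $z=L(u^TXu)=\frac2n\sum_eL(x_e)$. The univariate polynomial $t^{2g}-z^{2g}-2gz^{2g-1}(t-z)$ is nonnegative, so it is a sum of squares $f(t)^2$ with $\deg f\le g$. Each $u^Tf(X)^2u=\|f(X)u\|^2$ is $g$-sos. So is $\tr X^{2g}-u^TX^{2g}u$, as we see by extending $u$ to an orthonormal basis. Therefore
$$z^{2g}\le L(u^TX^{2g}u)\le L(\tr X^{2g}).$$
The trace has one monomial for each closed walk of length $2g$. Cycles contribute zero, and every other walk contributes at most one. Such a walk traces either a tree with at most $g$ edges, or a graph on $v\le 2g-1$ vertices with at least $v$ edges. With $d=np$, the expected number of these walks is $O(nd^g+d^{2g-1})=o(d^{2g})$. So whp $z=o(d)$ for every $L$.
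\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Let $s=\lceil n^{\varepsilon/3}p^{-(2g-1)/(2g-2)}\rceil$. We may assume that $\varepsilon$ is small enough that $s\le n$. Note that $ps^2\le k$. For a set $U$ of $s$ vertices, let $\phi(U)=\ex(G[U],C_{2g})$ if $e(G[U])\le k$, and $\phi(U)=e(G[U])$ otherwise. Then $\phi(U)-\sum_{e\subseteq U}x_e$ is $k$-sos. Indeed, in the first case it is a nonnegative function of at most $k$ binary variables on the variety, so its square root is given by a polynomial of degree at most $k$. In the second case it is a sum of idempotents.

By \eqref{turan} applied to $G(s,p)$, the ratio $\phi(U)/(ps^2)$ tends to zero in probability. Its second moment is bounded, so its mean tends to zero too. Averaging the inequalities over all $U$ shows that $\vartheta_k(G,C_{2g})$ has expectation $o(pn^2)$.
\end{proof}

For the rest of the section, assume that $\zeta=1/g-\gamma$ is positive. Then $\kappa>1+\zeta$. Fix $0<\varepsilon\le\zeta$ and put
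$$M=n^{\kappa-\varepsilon}\ge n,\qquad \eta=\varepsilon/6 .$$
We will prove the bound in (c) for $k\le\eta M/12$, which suffices because $\varepsilon$ is arbitrarily small. The plan is to require the $\xi_e$ to have a nonzero sum around every short cycle, and to keep the edges with $\xi_e=0$.

\subsection{An isoperimetric inequality}
An edge is {\em private} in a family of cycles if it lies in exactly one member. The family is {\em peelable} if it can be ordered so that each member has an edge, its {\em pivot}, lying in no earlier member. Equivalently, every nonempty subfamily has a private edge. To count peelable families we need a bound on spectral norms.

\begin{lemma}\label{norm}
Whp every $F\subseteq G$ has $\|A_F\|=O\big(\sqrt{p(e(F)+n)}\,\log^3n\big)$.
\end{lemma}
\begin{proof}
Let $\rho=\sqrt{2pe(F)}+\sqrt{np}\,\log n$. By \eqref{spectral}, all vertex sets $S,T$ satisfy
$$\mathbf 1_S^TA_F\mathbf 1_T\le\min\big(2e(F),p|S||T|\big)+\sqrt{np|S||T|}\,\log n\le\rho\sqrt{|S||T|}.$$
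Let $y\ge0$ be a unit vector with $y^TA_Fy=\|A_F\|$. Grouping its entries by size, we can split the vertices into sets $S_i$, for $1\le i\le\lceil\log_2n\rceil$, with $|S_i|\le4^i$ and $y\le2^{1-i}$ on $S_i$. Each pair of sets contributes at most $4\rho$ to $y^TA_Fy$.
\end{proof}

\begin{proposition}\label{iso}
Whp every peelable family of $m\le M$ short cycles of $G$ has at least $\eta m$ private edges.
\end{proposition}
\begin{proof}
Fix $m\ge 1$, and put $N=\max(m,n)$ and $\lambda=\sqrt{pN}\log^4n$. Call $F\subseteq K_n$ {\em bad} if $\|A_F\|\le\lambda$ and $F$ is the union of a peelable family of $m$ short cycles with fewer than $\eta m$ private edges. By Lemma \ref{norm}, it is enough to show that whp $G$ has no bad subgraph for any $m\le M$. We write $\lesssim$ for inequality up to a factor $(\log n)^{O(m)}$, with a constant depending only on $g$.

For each bad $F$, fix such a family and its pivots. Let $v$ and $e$, both at most $\ell m$, be its numbers of vertices and edges. Label each vertex by the power of two $D$ such that its degree in $F$ lies in $[D,2D)$. The set $V_D$ of vertices with label $D$ has size at most $2\ell m/D$. For an edge $h$ whose ends have labels $D$ and $D'$, let
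$$\mu(h)=\min(2\sqrt{DD'},\lambda)\ge1 .$$
Then $\sqrt{|V_D||V_{D'}|}\le4\ell m/\mu(h)$. Also, the $V_D\times V_{D'}$ block of $A_F$ has norm at most $\mu(h)$, since its row sums are at most $2D$ and its column sums are at most $2D'$.

Removing the pivot from a cycle of the family leaves a path, which we direct arbitrarily. The {\em pattern} of a directed path is its sequence of labels. The {\em profile} of $F$ records $v$, the number of non-pivot edges with each pair of labels, and the number of our $m$ paths with each pattern. There are $(\log n)^{O(m)}$ profiles, so we may fix one. We will use the following estimate. If $t=t_1+\cdots+t_P\le\ell m$ and $P=(\log n)^{O(1)}$, then the number of ways to choose, for each $i$, a subset of size $t_i$ from a set of size at most $X_i$ is at most
\begin{equation}\label{choose}
\prod_i\frac{X_i^{t_i}}{t_i!}\le\frac{P^t}{t!}\prod_iX_i^{t_i}\lesssim\prod_i\Big(\frac{X_i}m\Big)^{t_i},
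\end{equation}
because $m^t/t!\le\exp(m)$. We now describe $F$ in three steps.

First choose the vertices and their labels. By \eqref{choose}, there are $\lesssim(N/m)^v$ choices.

Second, choose the non-pivot edges. By \eqref{choose} and the bound on $|V_D||V_{D'}|$, each such edge $h$ contributes a factor $m/\mu(h)^2$.

Third, choose the pivots. Start from the non-pivot edges. For each pattern, keep a list of the directed paths of the current graph having that pattern, appending new paths in lexicographic order as they appear. Mark a position in a list if it receives one of our $m$ paths. Repeatedly take the first marked position that is filled and not yet used, and add the edge joining the ends of its path. Each of our paths consists of non-pivot edges and earlier pivots, so this process ends with $F$. It can be replayed from the marked positions alone, so these determine $F$. If the cycle $C$ has pivot $f$, then multiplying block norms shows that the number of paths of $F$ with the pattern of $C-f$ is at most
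$$\frac{4\ell m}{\mu(f)}\prod_{h\in C-f}\mu(h).$$
This bounds the length of the list. So by \eqref{choose}, the cycle $C$ contributes a factor $\frac{m}{\mu(f)^2}\cdot\frac1m\prod_{h\in C}\mu(h)$.

Altogether, the expected number of bad subgraphs of $G$ with the given profile is
\begin{equation}\label{count}
\lesssim\Big(\frac Nm\Big)^v\ \prod_{h\in F}\frac{pm}{\mu(h)^2}\ \prod_C\Big(\frac1m\prod_{h\in C}\mu(h)\Big).
\end{equation}
This expression depends only on the profile, so we may evaluate it on any one bad $F$. Let $w<\eta m$ be the number of private edges. Every component of $F$ contains one, namely the pivot of its last cycle. The $m$ cycles are linearly independent in the cycle space over $\FF_2$, and so $v\le e-m+w$. If $h$ lies in $k_h$ of the cycles, it follows that \eqref{count} is at most
$$N^{w-m}\prod_{h\in F}pN\mu(h)^{k_h-2}.$$
Recall that $pN\le\lambda^2$ and $1\le\mu(h)\le\lambda$. So the factor for $h$ is at most $\lambda^{k_h}$ if $k_h\ge2$, and at most $\lambda^{k_h+1}$ if $k_h=1$. As $\sum k_h\le\ell m$, the whole expression is at most $(N\lambda)^w(\lambda^\ell/N)^m$.

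Finally, $N\le M$ gives $N\lambda\le n^3$ and $p^gN^{g-1}\le n^{-\varepsilon}$. Hence the expected number of bad subgraphs is $\lesssim n^{3\eta m-\varepsilon m}=n^{-\varepsilon m/2}$. The sum of these bounds over $m\ge1$ tends to zero.
\end{proof}

\subsection{A basis for the short cycles}
We cannot give every short cycle an arbitrary right hand side. For example, the three $4$-cycles of $K_{2,3}$ add up to zero over $\FF_2$, and for $g=2$ and $\gamma$ near $1/2$, a typical edge of $G$ lies in many copies of $K_{2,3}$. Such dependencies are too common to delete. We will instead confine each of them to a subgraph of bounded size, using a closure operation in the style of Shelah and Spencer \cite{ss}.

For a graph $F$, let
$$\delta(F)=v(F)-e(F)+\frac{2e(F)}{\ell}.$$
Then $\delta(F\cup F')+\delta(F\cap F')=\delta(F)+\delta(F')$, and the expected number of copies of $F$ in $G$ is at most $n^{\delta(F)-\zeta e(F)}$. Define constants
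$$a=\lceil1/\zeta\rceil,\qquad K=2^a,\qquad r=K+1+\lceil\ell/\eta\rceil,\qquad R=r\ell+2a .$$
Delete from $G$ the edges of every subgraph $F$ with $1\le e(F)\le R$ and $\delta(F)\le1+\zeta e(F)$. The expected number of deleted edges is $O(n)$. So whp the remaining graph $G'$ has $(1-o(1))e(G)$ edges, and
\begin{equation}\label{clean}
\delta(F)>1+\zeta e(F)\quad\text{for all }F\subseteq G'\text{ with }1\le e(F)\le R .
\end{equation}
From now on we assume the conclusion of Proposition \ref{iso} and work in $G'$. Sums of cycles are taken over $\FF_2$.

\begin{lemma}\label{closure}
Let $C$ be a short cycle. Among the subgraphs containing $C$ and having at most $R$ edges, there is a minimizer $Q(C)$ of $\delta$ that contains every other minimizer. It has at most $a$ edges, and so at most $K$ cycles. If $D\subseteq Q(C)$ is a short cycle, then $Q(D)\subseteq Q(C)$.
\end{lemma}
\begin{proof}
Since $\delta(C)\le2$, every minimizer has at most $a$ edges by \eqref{clean}. If $F$ and $F'$ are minimizers, then $\delta(F\cap F')\ge\delta(F')$, so $\delta(F\cup F')\le\delta(F)$ and $F\cup F'$ is a minimizer. In the same way, $\delta(Q(C)\cap Q(D))\ge\delta(Q(D))$ gives $\delta(Q(C)\cup Q(D))\le\delta(Q(C))$, which proves the last claim.
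\end{proof}

Order the short cycles by length, breaking ties arbitrarily. Call a short cycle $B$ {\em basic} if it is not a sum of earlier cycles contained in $Q(B)$.

\begin{lemma}\label{exchange}
Let $\cY$ be a family of at most $r$ short cycles with sum zero, and let $B\in\cY$ be basic. Suppose that at most one member of $\cY$ is later than $B$. Then there is such a member, and it lies in $Q(B)$.
\end{lemma}
\begin{proof}
Let $Q=Q(B)$. The members of $\cY$ not contained in $Q$ have their sum in $Q$. Partition them into minimal nonempty subfamilies with this property, and let $\cZ$ be one of these. We claim that the sum of $\cZ$ has $\beta<|B|$ edges.

We may assume that $\beta>0$. Then the union of $\cZ$ meets $Q$, and by minimality it is connected. Suppose that it has $v'$ vertices and $e'$ edges outside $Q$. Contracting $Q$ to a point leaves a connected multigraph whose cycle space has dimension $e'-v'$. By minimality, the images of the members of $\cZ$ satisfy only one relation. So $|\cZ|-1\le e'-v'$.

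No member of $\cZ$ lies in $Q$, so $|\cZ|\ge2$. Some member is therefore earlier than $B$ and has length at most $|B|$. Each of the $e'$ edges is covered at least twice, so $2e'+\beta\le(|\cZ|-1)\ell+|B|$. Adding the cycles of $\cZ$ to $Q$ strictly increases $\delta$, by Lemma \ref{closure}. Hence
$$0<v'-e'+\frac{2e'}\ell\le\frac{|B|-\beta}\ell ,$$
which proves the claim.

The sum of each $\cZ$ is thus an edge disjoint union of cycles of $Q$ shorter than $B$. If no member of $\cY$ later than $B$ were in $Q$, we would have written $B$ as a sum of earlier cycles in $Q$, a contradiction.
\end{proof}

\begin{corollary}\label{expand}
Every family of $m\le M$ basic cycles has at least $\eta m$ private edges.
\end{corollary}
\begin{proof}
By Proposition \ref{iso}, it is enough to show that the family is peelable. If not, take a minimal nonempty subfamily $\cY$ with no private edge. Removing one cycle from $\cY$ leaves a peelable family with at most $\ell$ private edges. So $|\cY|\le1+\ell/\eta\le r$. The members of $\cY$ are linearly independent, since we could apply Lemma \ref{exchange} to the last cycle in any relation. Their union $F$ is connected by minimality, so $|\cY|\le e(F)-v(F)+1$. Also $2e(F)\le\ell|\cY|$. Thus $\delta(F)\le1$, contrary to \eqref{clean}.
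\end{proof}

It remains to choose right hand sides for the basic cycles which take care of all the others.

\begin{proof}[Proof of Theorem \ref{main}(c)]
By induction and Lemma \ref{closure}, every short cycle $C$ is the sum of a set $\cR(C)$ of basic cycles contained in $Q(C)$. We take $\cR(C)=\{C\}$ if $C$ is basic. Note that $1\le|\cR(C)|\le K$. Let $B(C)$ be the last member of $\cR(C)$. Then $C\subseteq Q(B(C))$. This is trivial if $C$ is basic, and otherwise it is Lemma \ref{exchange} applied to $\cR(C)\cup\{C\}$. So each basic cycle equals $B(C)$ for at most $K$ cycles $C$.

Let $\FF$ be the field with $2K$ elements, which has characteristic two. Going through the basic cycles in order, choose $b_B\in\FF$ so that
$$\sum_{B'\in\cR(C)}b_{B'}\ne0\quad\text{for all $C$ with }B(C)=B.$$
This excludes at most $K$ values at each step, so it can be done.

Consider the linear system with one subspace $W_B=\FF\mathbf 1_B$ for each basic cycle $B$, and the map $t\mathbf 1_B\mapsto tb_B$. By Corollary \ref{expand}, a sum of nonzero vectors from $m$ of these subspaces, where $1\le m\le M$, has at least $\eta m$ nonzero coordinates. It cannot have exactly one, because its entries at every vertex add to zero. So the system is $(M,\eta)$-expanding.

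For large $n$ we have $K\le M/3$. Then for every short cycle $C$, the vector $\mathbf 1_C$ is derivable and $b(\mathbf 1_C)\ne0$, so zero is not a local solution on $C$. Lemma \ref{linear} with $S=\{0\}$ gives
$$\vartheta_k(G,\cC)\ge\vartheta_k(G',\cC)\ge\frac{e(G')}{2K}\ge\frac{e(G)}{4K}$$
for $k\le\eta M/12$. The constant $K$ depends only on $\zeta$.
\end{proof}

\section{Related problems}
We first draw two consequences of Theorem \ref{main}, and then turn to graphs other than even cycles.

\subsection{Integrality gaps and the girth conjecture}
Morris and Saxton \cite{ms} proved that whp
$$\ex(G(n,p),C_{2g})=O(n^{1+1/(2g-1)}\log^2n)\quad\text{for }p\le n^{-(g-1)/(2g-1)}.$$
This range contains that of Theorem \ref{main}(c). Since $\kappa>1$ there, the $n$-th theta body is wrong by a polynomial factor.

\begin{corollary}
If $1/(2g-1)<\gamma<1/g$, then whp $G=G(n,n^{\gamma-1})$ satisfies
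$$\vartheta_n(G,C_{2g})\ge n^{\gamma-1/(2g-1)-o(1)}\ex(G,C_{2g}).$$
\end{corollary}

A graph on $n$ vertices with no cycle of length at most $2g$ has $O(n^{1+1/g})$ edges. The girth conjecture of Erd\H{o}s \cite{erdos} asserts that this is tight, and it is known for $g=2,3,5$. Gouveia and Pfeiffer \cite{gp} formed a semidefinite version of Tuza's conjecture by replacing an optimum with its theta body relaxation. Doing the same to the girth conjecture gives a statement whose exponent we can confirm for every $g$, even at level $n$.

\begin{corollary}
For every $g\ge2$, we have $\vartheta_n(K_n,\{C_3,\ldots,C_{2g}\})\ge n^{1+1/g-o(1)}$.
\end{corollary}
\begin{proof}
For each $\gamma<1/g$, apply Theorem \ref{main}(c) to $G(n,n^{\gamma-1})\subseteq K_n$.
\end{proof}

So if the exponent $1+1/g$ is wrong for some $g$, no sum of squares of degree $2n$ in the edge variables can prove a smaller one. Reducing to nearly regular graphs does not help, because our point is supported on a graph whose maximum degree is within a constant factor of the average degree of the point.

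\subsection{Cliques and other forbidden graphs}
For general $H$ we do not find the exact level, but we can show that it is polynomial in a range above the threshold.

\begin{theorem}\label{general}
Let $H$ be strictly $2$-balanced with $h\ge4$ edges, and let $q\le h-1$ be a prime power. There is an $\varepsilon>0$ such that if $1\le pn^{1/m_2(H)}\le n^{\varepsilon}$ and $k\le n^\varepsilon/24$, then whp $G=G(n,p)$ satisfies
$$\vartheta_k(G,H)\ge\Big(1-\frac1q-o(1)\Big)e(G).$$
\end{theorem}

One can always choose $q\ge\chi(H)$. Indeed $h\ge\binom{\chi(H)}2$, so we may take $q=3$ if $\chi(H)\le3$, take $q=5$ if $\chi(H)=4$, and otherwise take a power of two below $2\chi(H)$. The bound is then larger than \eqref{turan}. For $K_4$ it gives $4/5$ in place of $2/3$.

The proof needs one lemma, whose growth argument follows those used for random Ramsey thresholds; see \cite{ns}.

\begin{lemma}\label{sparse}
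If $\varepsilon$ is small enough, then whp $G$ has a subgraph $G'$ with $(1-o(1))e(G)$ edges in which any $m$ copies of $H$, where $1\le m\le n^\varepsilon$, cover at least $(h-\frac54)m+1$ edges.
\end{lemma}
\begin{proof}
In this proof let $\delta(F)=v(F)-e(F)/m_2(H)$, and $\delta_0=\delta(K_2)=\delta(H)$. As $H$ is strictly $2$-balanced, there is a $\sigma>0$ such that every proper subgraph of $H$ with at least two edges has $\delta\ge\delta_0+\sigma$. Put $\tau=\sigma/(24h^3)$ and $R=\max(2/\tau,2h)$, and take $\varepsilon<\min(\tau/4,\sigma/R)$.

Obtain $G'$ by deleting the edges of all subgraphs $F$ with $e(F)\le R$ and $\delta(F)\le\delta_0-\sigma$. In expectation this removes $O(n^{\delta_0-\sigma+\varepsilon R})=o(pn^2)$ edges. In $G'$, two copies of $H$ share at most one edge. Moreover, for $1\le e\le hn^\varepsilon$, the expected number of subgraphs of $G$ with $e$ edges, no isolated vertices and $\delta\le-\tau e$ is at most $2e(4h^2n^{3\varepsilon-\tau})^e$. So whp there are none.

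Suppose now that the conclusion fails, and take a smallest counterexample, with $m$ copies and union $F$. By minimality, we can add the copies one at a time so that each after the first shares an edge with the current union. Call a step {\em degenerate} if the new copy shares at least two edges but not all of them, and {\em empty} if it shares all of them. We take a degenerate step whenever one is available. Say there are $t$ degenerate and $u$ empty steps. No step increases $\delta$, and a degenerate step lowers it by at least $\sigma$, so $\delta(F)\le\delta_0-\sigma t$. Also $e(F)\ge(h-1)(m-t-u)+1$, so $(h-1)(t+u)>m/4$.

The edges of a copy added in an empty step arrived one at a time. After the second arrived, that copy was available as a degenerate step, so its other $h-2$ edges were added by degenerate steps. In particular $t\ge1$. If $u>2ht$, then $2ht$ of these copies cover at most $ht+4ht\le(h-\frac54)2ht$ edges, which is a smaller counterexample. So $u\le2ht$, and $t>m/(12h^2)\ge e(F)/(12h^3)$.

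If $e(F)\le R$, then $F$ was deleted. Otherwise $\delta(F)\le2-2\tau e(F)\le-\tau e(F)$, which we have excluded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Let $a_1,\ldots,a_{q+1}$ be pairwise independent vectors in $\FF_q^2$. In each copy $D$ of $H$ in $G'$, choose edges $e_1,\ldots,e_{q+1}$. Let $W_D$ consist of the vectors $w$ supported on them with $\sum w_{e_i}a_i=0$, and let $b_D=0$. Every nonzero $w\in W_D$ has at least three nonzero coordinates.

Take $m\le n^\varepsilon$ copies, covering $e$ edges. By Lemma \ref{sparse}, at most $2(hm-e)\le5m/2-2$ incidences between these copies and their edges involve a shared edge. So a sum of nonzero vectors from their subspaces has at least $m/2+2$ nonzero coordinates, and the system is $(n^\varepsilon,\frac12)$-expanding.

A local solution on $D$ has $\xi_{e_i}=\langle s,a_i\rangle$ for some $s\in\FF_q^2$. The $a_i$ represent every direction in the plane, so one of these values is zero. Now apply Lemma \ref{linear} to $G'$ with $S=\FF_q\setminus\{0\}$.
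\end{proof}

The only strictly $2$-balanced graph with a cycle that Theorem \ref{general} leaves out is the triangle, the case studied in \cite{gp}. It is a true exception, because the spectral proof of Mantel's theorem (see for instance \cite{fgl}) takes place in the second theta body.

\begin{proposition}
If $p\ge n^{-1/2+\varepsilon}$ for a fixed $\varepsilon>0$, then whp $G=G(n,p)$ satisfies $\vartheta_2(G,K_3)=(\frac12+o(1))e(G)$.
\end{proposition}
\begin{proof}
A largest cut gives the lower bound. Whp all degrees are $(1+o(1))np$, and every edge lies in $(1+o(1))np^2$ triangles. By \eqref{spectral}, whp the adjacency matrix $A_v$ of the neighborhood of each vertex $v$ satisfies $\|A_v-pJ\|=o(np^2)$.

Let $L$ have level two, let $z=\sum_eL(x_e)$, and let $y_v$ be the vector of variables on the edges at $v$. For a triangle with edges $a,b,c$, the polynomial $x_a+x_b+x_c-2(x_ax_b+x_ax_c+x_bx_c)$ is idempotent mod $I$. Summing over all triangles gives
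\begin{align*}
(1+o(1))np^2z&\ge\sum_vL(y_v^TA_vy_v)\\
&\ge p\sum_v\big(L(\mathbf 1^Ty_v)\big)^2-o(n^3p^3)\ge\frac{4pz^2}n-o(n^3p^3).
\end{align*}
Hence $z\le(1+o(1))pn^2/4$.
\end{proof}

We have now located the exponent at which a bounded level begins to certify \eqref{turan} for the triangle and for all even cycles. For the other strictly $2$-balanced graphs containing a cycle, we have shown only that it lies strictly above the threshold exponent. It would be interesting to find it for $K_4$ and $C_5$, and to know whether the level drops there as abruptly as it does for $C_{2g}$.

\end{document}
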